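# Maintaining Virtually Perfect Monitoring during Punishments. Application to Repeated Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a repeated game with private signals, an encoder who sees the actions can restore perfect monitoring by broadcasting a compressed description of them. A code designed for the equilibrium path may, however, fail once a punishment begins. We ask which utilities can be sustained when monitoring has to be permanent: under every unilateral deviation, every player must reconstruct all but the last $o(T)$ of the first $T$ action profiles. We consider finite games with an arbitrary monitoring structure and a deterministic encoder having at least two symbols. For two players, we determine exactly the uniform equilibrium utilities that meet this requirement. They are the feasible utilities above a min-max level constrained by a conditional entropy. For any number of players, we obtain an exact characterization for equilibria whose strategies depend only on the encoder's signals. In both cases, the capacity of the encoder restricts the threats and leaves the feasible set intact. We apply the result to a prisoner's dilemma in which a defector cannot listen.

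## 1 Introduction

What players can enforce in a repeated game depends on what they see of one another. Le Treust and Lasaulce [1] proposed to improve their observations by means of a non-strategic encoder, such as a base station, which sees the actions and broadcasts one symbol per stage. The players combine these symbols with their private signals and recover the past actions after a delay. This is called virtually perfect monitoring (VPM). The authors give an information constraint on a mixed action profile under which VPM resists a single deviation. They then sustain the corresponding individually rational utilities by trigger strategies.

Their code is designed for the main plan. When a punishment starts, the punishers switch to other actions. These may produce less informative signals, and the code then offers no guarantee. For instance, a half-duplex transmitter that jams an opponent stops hearing him. If the record of play is needed for its own sake, for accounting or as the input of a learning algorithm, it is lost just when a conflict occurs. This raises the question studied here: *which equilibrium utilities remain if VPM must also hold throughout the punishments?*

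We answer this question exactly for two players, with arbitrary strategies and an arbitrary monitoring structure. The main plan is subject to no information constraint, since it can be made deterministic. The constraint falls on the punishment. The punisher has to divide his time between hurting the deviator and watching him, and the deviator can force him to watch by playing erratically. This raises the min-max level by an amount given by a single-letter formula. For more players, we obtain an exact formula within the class of public strategies.

The two-player result has a further feature. The deviator must also be able to reconstruct the play, although an effective punishment may have to be unpredictable to him. We show that this requirement costs nothing. The punisher can draw his actions from a codebook that looks random while it is being played and is almost revealed afterwards by the deviator's own signals.

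Earlier work is discussed in Sec. 2. In Sec. 3, Theorem 1 gives the lowest level at which a player can be held while VPM is maintained. In Sec. 4, Theorem 2 gives the equilibrium utilities and is applied to the prisoner's dilemma. Sec. 5 concludes, and the proofs are in the appendices.

## 2 Related works

The first group of works concerns source coding with side information. The model comes from [1] and its companion [2], which build on Slepian and Wolf [3] and Ahlswede [4]. In [1, 2], the code is built for fixed mixed actions of the non-deviating players, and the utility region of [1] is an inner bound. Permuter and Weissman [5] study a decoder whose costly actions control its side information, for a source with a known law. In our problem the source is a player, who chooses his law so as to make these actions expensive. We do not use the coding theorems of [1, 2]. Our use of a short random seed follows Ahlswede's elimination technique [6].

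The second group concerns repeated games with constraints. Shimkin [7] applied Blackwell's approachability [8] to games in which a player must meet average cost constraints whatever his opponent does; see also [9]. The form of our level (2), and the way the punishment is steered, come from this line of work. Here the constraint is not given in advance but is derived from decodability. Entropy also constrains min-max levels in [10–13], where randomness is a scarce resource for the punishers. In our model randomness is free, and the difficulty is that it has to be described to everyone.

The third group concerns codebooks that imitate independent draws [14–16]. Cuff [17] observed that a player who follows a codeword looks random until his opponent has gathered enough information to decode it, and is predictable from then on. We stop the codeword just before this transition. Its date depends on the deviator's actions, so the length is set by low-rate feedback, as in rateless coding [18].

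To our knowledge, the equilibrium utilities compatible with permanent monitoring have not been studied before. Compared with [1]:

- the characterizations are exact;
- VPM holds during the punishments, against all behavior strategies of the deviator;
- no i.i.d. assumption is made on the play.

## 3 Virtually perfect monitoring of a punishment

### 3.1 Methodology

The players are $k\in\mathcal K=\{1,\dots,K\}$, with $K\ge2$. Player $k$ has a finite set $\mathcal A_k$ of at least two actions and a utility $u_k:\mathcal A\to\mathbb R$, where $\mathcal A=\prod_k\mathcal A_k$. The monitoring structure is a transition probability $\daleth:\mathcal A\to\Delta(\prod_k\mathcal S_k)$ with finite signal sets. The encoder has a finite alphabet $\mathcal S_0$ with $|\mathcal S_0|\ge2$. Its capacity is $C=\log|\mathcal S_0|$, all logarithms being in base 2.

At stage $t$, the encoder emits a symbol $s_0^t=\sigma^t(a^{1:t-1})$, which is a deterministic function of the past action profiles. Simultaneously, the players choose $a^t$. The signals $s^t$ are then drawn from $\daleth(\cdot|a^t)$, and player $k$ observes $y_k^t=(a_k^t,s_k^t)$ and $s_0^t$.

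The history of player $k$ is $h_k^T=(y_k^t,s_0^t)_{t\le T}$. A behavior strategy $\tau_k$ maps histories to mixed actions. It is *public* if it depends only on the past symbols of the encoder. We write
$$\gamma_k^T(\sigma,\tau)=\mathbb E_{\sigma,\tau}\Big[\frac1T\sum_{t\le T}u_k(a^t)\Big].$$

We first isolate the problem of punishing one player while keeping everybody informed.

**Definition 1 (Monitored punishment).** A pair $(\sigma,\tau_{-i})$ is a *monitored punishment of player $i$ at level $x\in\mathbb R$* if:

(i) $\limsup_T\sup_{\tau_i}\gamma_i^T(\sigma,\tau_i,\tau_{-i})\le x$;

(ii) there are delays $d_T=o(T)$ and decoding functions $g_k^T$ such that
$$\sup_{\tau_i}\ \mathbb P_{\sigma,\tau_i,\tau_{-i}}\Big(\exists k\in\mathcal K:\ g_k^T(h_k^T)\ne a^{1:T-d_T}\Big)\longrightarrow0 .\tag{1}$$

As in [1], the deviator is one of the decoders. Some restriction on the delay is needed, since otherwise the encoder could spell out the history at a slower pace.

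### 3.2 Information constraint on the punishment level

Let $\Pi_i=\prod_{k\ne i}\Delta(\mathcal A_k)$. For $Q\in\Delta(\mathcal A_i)$ and $P\in\Pi_i$, draw $a$ from $Q\otimes P$ and $s$ from $\daleth(\cdot|a)$. Denote the expected utility of player $i$ by $u_i(Q,P)$, and the residual uncertainty of player $k$ by
$$R_k(Q,P)=H(a\,|\,a_k,s_k).$$

**Definition 2 (Constrained min-max levels).** When $K=2$ and $j$ is the opponent of $i$, let
$$v_i(C)=\sup_{Q\in\Delta(\mathcal A_i)}\ \min\big\{u_i(Q,P)\ :\ P\in\Delta(\mathcal A_j),\ R_j(Q,P)\le C\big\},\tag{2}$$
with $\min\emptyset=+\infty$. For any $K$, let
$$w_i(C)=\sup_{\lambda\in\mathbb R_+^K}\ \min_{P\in\Pi_i}\ \max_{Q\in\Delta(\mathcal A_i)}\Big[u_i(Q,P)+\sum_{k\in\mathcal K}\lambda_k\big(R_k(Q,P)-C\big)\Big].\tag{3}$$

**Theorem 1 (Optimal monitored punishment).** *Let $i\in\mathcal K$ and $x\in\mathbb R$.*

*(a) If $K=2$, a monitored punishment of $i$ at level $x$ exists if and only if $x\ge v_i(C)$.*

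*(b) For any $K$, a monitored punishment of $i$ at level $x$ with public strategies $\tau_{-i}$ exists if and only if $x\ge w_i(C)$.*

The proof is in App. A. It also shows that
$$v_i(C)=\sup_{\lambda\ge0}\ \min_P\max_Q\big[u_i(Q,P)+\lambda(R_j(Q,P)-C)\big].\tag{4}$$
The deviator is thus in the position of a player who is paid $\lambda$ for each bit he hides from his opponent. Both levels are convex and nonincreasing in $C$. Taking $\lambda=0$ shows that they are at least the usual independent min-max level. For two players, $v_i(C)$ equals that level whenever $|\mathcal S_0|\ge|\mathcal A_i|$.

The order of the operations in (2) matters. The mixed action $P$ has to satisfy the constraint only against the distribution $Q$ actually played. The optimal punishment therefore adapts to the deviator, and Sec. 4.2 shows that a stationary one can be strictly weaker.

Formula (2) does not involve the signals of player $i$, although he has to decode. Formula (3) does involve them, and the two levels can differ. Suppose that player 1 sees everything and picks one of $N>|\mathcal S_0|$ numbers. Player 2 either guesses a number and sees nothing, or looks and sees everything. He earns 1 for a correct guess and 0 otherwise. Then $R_1=0$ and $v_2(C)=1/N$, whereas
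$$w_2(C)=\sup_{\lambda\ge0}\min_P\Big[\max_{a_1}P(a_1)+\lambda(H(P)-C)\Big]=\frac1{|\mathcal S_0|}.$$
For the upper bound, take $P$ uniform on $|\mathcal S_0|$ numbers. For the lower bound, use $\max_{a_1}P(a_1)\ge2^{-H(P)}$ and the tangent to $z\mapsto2^{-z}$ at $z=C$. Private strategies are therefore needed in part (a).

## 4 Equilibrium utilities under permanent monitoring

### 4.1 Game formulation and main result

We use the equilibrium notion of [1].

**Definition 3 (Uniform equilibrium).** A pair $(\sigma,\tau)$ is a uniform equilibrium with utility $x\in\mathbb R^K$ if, for every player $i$,
$$\lim_T\gamma_i^T(\sigma,\tau)=x_i\qquad\text{and}\qquad\limsup_T\,\sup_{\tau_i'}\gamma_i^T(\sigma,\tau_i',\tau_{-i})\le x_i .$$

**Definition 4 (Permanent VPM).** A pair $(\sigma,\tau)$ has *permanent VPM* if there are delays $d_T=o(T)$ and decoding functions $g_k^T$ for which (1) holds for every $i\in\mathcal K$.

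Let $E$ be the set of utilities of uniform equilibria with permanent VPM. Let $E^{\rm pub}$ be the subset obtained with public strategies $\tau$. Deviations are unrestricted in both cases.

**Theorem 2 (Folk theorem with permanent VPM).** *For every monitoring structure $\daleth$ and every alphabet with $|\mathcal S_0|\ge2$:*

*(a) if $K=2$, then*
$$E=\{x\in\operatorname{conv}u(\mathcal A)\ :\ x_i\ge v_i(C)\text{ for }i=1,2\};$$

*(b) for any $K$,*
$$E^{\rm pub}=\{x\in\operatorname{conv}u(\mathcal A)\ :\ x_i\ge w_i(C)\text{ for all }i\in\mathcal K\}.$$

The proof is in App. B. It needs no full-support or interiority assumption, and it covers the boundary points.

The sets do not depend on the details of Definition 4. The converse uses only $H(a^{1:T}|h_k^T)=o(T)$. They are therefore unchanged if one merely asks that the expected fraction of wrongly decoded profiles tend to zero. In (a), the set is also unchanged if the deviator is excused from decoding.

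### 4.2 Application to the repeated prisoner's dilemma

We take the utilities used in [1].

| | Cooperate | Defect |
|---|---|---|
| **Cooperate** | 3, 3 | 0, 4 |
| **Defect** | 4, 0 | 1, 1 |

With two actions per player, $R_j\le1\le C$. Hence $E$ is the whole set of feasible and individually rational utilities, for every monitoring structure.

Now consider a half-duplex version. Each player also selects one of $N\ge2$ frequency bands, which has no effect on the utilities. The signal of a cooperator is the whole action profile. The signal of a defector is only his own action.

Let $q$ and $p$ be the probabilities of defection under $Q$ and $P$. Then $u_i=3+q-3p$ and $R_j=pH(Q)$. For a given $q$, the deviator does best to choose his band uniformly. With $\psi$ the binary entropy, (2) becomes
$$v_i(C)=\max_{0\le q\le1}\Big[3+q-3\min\Big\{1,\frac{C}{\psi(q)+\log N}\Big\}\Big].$$
Rounded values are given below. The usual min-max level is 1.

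| Size of $\mathcal S_0$ | $N=2$ | $N=4$ | $N=8$ |
|---|---|---|---|
| 2 | 2.11 | 2.70 | 3.04 |
| 3 | 1.19 | 2.06 | 2.53 |
| 4 | 1 | 1.62 | 2.19 |

Three regimes appear.

- *Large capacity: $N=2$, $|\mathcal S_0|=4$.* Permanent VPM costs nothing.

- *Intermediate capacity: $N=2$, $|\mathcal S_0|=2$.* Cooperation is sustainable, but each player must receive at least about $2.11$. A punished player secures this by defecting with probability about $0.7$. He sometimes plays the dominated action because doing so makes him harder to describe. A stationary punishment would need $pH(Q)\le1$ for all $Q$, hence $p\le1/2$, and would leave him at least $2.5$.

- *Small capacity: $N=8$, $|\mathcal S_0|=2$.* Taking $q=0.9$ gives $v_i(C)>3$. Feasible utilities sum to at most 6, so $E$ is empty. Yet unconditional cooperation has permanent VPM. Moreover, cooperation on fixed bands satisfies the information constraint of [1] at rate zero, so $(3,3)$ lies in the equilibrium region of [1]. Equilibrium and permanent VPM can each be obtained, but not together.

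## 5 Conclusion

When an encoder must keep the players informed after a deviation as well as before it, its capacity determines how severely they can punish. For two players, the resulting level is (2), and it describes all uniform equilibrium utilities with permanent VPM. For public strategies and any number of players, the level is (3).

We have not characterized the set $E$ for three or more players with private strategies. In that case the punishers may relay information or correlate secretly through their actions, as in [12]. Bounded delays and sequential rationality are also left open.

## Appendix A. Proof of Theorem 1

Player $i$ is fixed, and the other players are called punishers. We first prove the converse. The punishment is then built from rounds of bounded length, grouped into blocks of growing length. The standard facts (F1)–(F4) are recalled in App. C.

### A.1 Converse

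Consider a monitored punishment at level $x$, and let $\epsilon_T$ be the left side of (1). Fano's inequality gives, for every $k$ and every $\tau_i$,
$$H(a^{1:T}|h_k^T)\le1+(\epsilon_TT+d_T)\log|\mathcal A|=o(T).\tag{5}$$

**Part (a).** Let player $i$ play i.i.d. according to $Q$, and put $X=a_i^{1:T}$. Let $P_t$ be the unconditional law of $a_j^t$. Since $a_i^t$ is independent of $a_j^t$, the profile $a^t$ has law $Q\otimes P_t$. The three observations of player $j$ at stage $t$ satisfy
$$\begin{aligned}
I(X;a_j^t\,|\,h_j^{t-1})&=0,\\
I(X;s_j^t\,|\,h_j^{t-1},a_j^t)&\le H(s_j^t|a_j^t)-H(s_j^t|a^t)=H(Q)-R_j(Q,P_t),\\
I(X;s_0^t\,|\,h_j^{t-1},y_j^t)&\le C .
\end{aligned}$$
The function $R_j(Q,\cdot)$ is linear, because the entropy is conditioned on $a_j$. With $\bar P_T=\frac1T\sum_tP_t$, the chain rule yields
$$H(X|h_j^T)\ge T\big(R_j(Q,\bar P_T)-C\big).$$
We also have $\gamma_i^T=u_i(Q,\bar P_T)$. By (5), any limit point $P$ of $(\bar P_T)$ satisfies $R_j(Q,P)\le C$, and it satisfies $u_i(Q,P)\le x$ by Definition 1(i). As $Q$ is arbitrary, $x\ge v_i(C)$.

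**Part (b).** Fix $\lambda\in\mathbb R_+^K$, and let $\Phi(\lambda)$ be the min-max in (3). The mixed action $P_t\in\Pi_i$ of the punishers is a function of $s_0^{1:t-1}$. Let player $i$ answer with a maximizer $Q_t$ of the bracket in (3).

Given $s_0^{1:t-1}$, the pair $(a^t,s^t)$ is independent of the past. Hence
$$H(a^{1:t}|h_k^{t-1},y_k^t)=H(a^{1:t-1}|h_k^{t-1})+\mathbb E\,R_k(Q_t,P_t).$$
Conditioning further on $s_0^t$ removes at most $C$ bits. Summing over $t$ gives
$$\sum_{t\le T}\mathbb E\big[R_k(Q_t,P_t)-C\big]\le H(a^{1:T}|h_k^T).$$
It follows that $T\gamma_i^T\ge T\Phi(\lambda)-\sum_k\lambda_kH(a^{1:T}|h_k^T)$. By (5), $x\ge\Phi(\lambda)$. Thus $x\ge w_i(C)$.

### A.2 Rounds

The encoder will emit two kinds of symbols. *Control symbols* organize the current play. *Free symbols* carry a word fixed before the current block began. The kind of each symbol is determined by the earlier control symbols, so all players can separate the two streams.

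Conditionally on the complete history before a round, the free symbols give player $i$ no further information. A bound that holds for all his strategies within a round therefore holds conditionally on that history. The same applies to blocks.

Put $L_0=u_i$, and let $L_1,\dots,L_K$ be continuous functions on $\Delta(\mathcal A_i)\times\Pi_i$, called *loads*.

**Definition 5 (Round).** An *$\varepsilon$-round for $P\in\Pi_i$* consists of:

- a bounded duration $\theta$, determined by the actions of player $i$ and made public by the end of stage $\theta$ with at most $\varepsilon\theta$ control symbols;
- a rule of play for the punishers that uses only fresh randomness;
- finite length functions $\ell_k(a^{1:\theta}|y_k^{1:\theta})$, $k\in\mathcal K$, such that $\sum_{a\in\mathcal A^\theta}2^{-\ell_k(a|y)}\le1$ for every $\theta$ and $y$.

Let $Q$ be the empirical distribution of the actions of player $i$ in the round. Put $\xi_0=\sum_{t\le\theta}u_i(a^t)$, and let $\xi_k$ be the realized value of $\ell_k$. We require that, for every strategy of player $i$,
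$$\mathbb E\big[\xi_k-\theta\,(L_k(Q,P)+\varepsilon)\big]\le0,\qquad k=0,\dots,K.\tag{6}$$
The loads are *attainable* if, for all $P$ and $\varepsilon>0$, there are $\varepsilon$-rounds for $P$ whose minimal duration is arbitrarily large.

**Lemma 1 (Independent rounds).** *The loads $L_k=R_k$ are attainable with punishers who play i.i.d.*

*Proof.* Let the punishers play $P$ for a fixed number $\theta$ of stages. No control symbol is needed. Let $\hat H$ denote empirical conditional entropy, and set
$$\ell_k(a|y)=\theta\hat H(a|y)+|\mathcal A||\mathcal A_k||\mathcal S_k|\log(\theta+1).\tag{7}$$
The summability condition follows from (F1).

For each $(a,s)$, the sum
$$\sum_{t\le\theta}\mathbf 1\{a_i^t=a_i\}\Big(\mathbf 1\{a_{-i}^t=a_{-i},\,s^t=s\}-P(a_{-i})\daleth(s|a)\Big)$$
is a martingale with increments bounded by 1. By (F2), the expected distance between the empirical law of $(a,s)$ and $Q\otimes P\otimes\daleth$ is $O(\theta^{-1/2})$, uniformly in the strategy of player $i$. Expected utility and conditional entropy are bounded and uniformly continuous functions of this law. Hence (6) holds for large $\theta$. ∎

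The next lemma removes the load of the deviator.

**Lemma 2 (Self-revealing rounds).** *If $K=2$, the loads $L_j=R_j$ and $L_i=0$ are attainable.*

*Proof.* Fix $P$ and $\varepsilon$. For an observation $z=(a_i,s_i)$ of player $i$, put
$$W(z|a_j)=\daleth(s_i|a_i,a_j),\qquad q(z)=\sum_{a_j}P(a_j)W(z|a_j).$$
Let $I(a_i)$ be the mutual information between $a_j\sim P$ and $s_i$ when $a_i$ is played. Put
$$\eta=\varepsilon/2,\qquad\kappa=\log|\mathcal A_j|+\eta,\qquad m=\lceil1/\varepsilon\rceil .$$
Let $\nu$ be a large integer. All estimates below are for $\nu\to\infty$ and are uniform in the strategy of player $i$.

**Duration.** Let $\theta$ be the first multiple $t$ of $m$ such that $\sum_{t'<t}(I(a_i^{t'})+\eta)\ge\nu$. At each multiple $t$ of $m$, the encoder announces whether $t=\theta$. This depends only on earlier actions and uses $\theta/m\le\varepsilon\theta$ symbols. With $J=\sum_{t\le\theta}I(a_i^t)$, we have
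$$\nu\le J+\eta\theta\le\nu+(m+1)\kappa .\tag{8}$$
In particular $\nu/\kappa\le\theta\le\bar\theta$ for some integer $\bar\theta=O(\nu)$.

**Typical pairs.** Let $\mathcal Z$ be the set of sequences $z=z^{1:\theta}$ that end according to this rule and satisfy $q(z^t)>0$ for all $t$. Then $|\mathcal Z|\le2^{O(\nu)}$. For $z\in\mathcal Z$ and a word $c\in\mathcal A_j^{\bar\theta}$, put
$$\rho(c,z)=\prod_{t\le\theta}\frac{W(z^t|c^t)}{q(z^t)}.$$
Call $(c,z)$ *typical* if $|\log\rho(c,z)-J|\le\nu^{2/3}$ and, for all $(a_i,a_j)$,
$$\Big|\sum_{t\le\theta}\mathbf 1\{a_i^t=a_i\}\big(\mathbf 1\{c^t=a_j\}-P(a_j)\big)\Big|\le\nu^{2/3}.\tag{9}$$
Let $\alpha=\eta/(2\kappa)$. By (8), for large $\nu$ every typical pair satisfies
$$2^{\nu-\eta\theta-\nu^{2/3}}\le\rho(c,z)\le2^{\nu-\alpha\nu}.\tag{10}$$
Let $F(c,z)=\rho(c,z)$ if $(c,z)$ is typical, and $F(c,z)=0$ otherwise. Let $\bar F(z)$ be the mean of $F(c,z)$ when $c$ is i.i.d. with law $P$. Since $\rho(c,z)$ has mean 1, we have $\bar F(z)\le1$.

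**Codebook.** Draw $2^\nu$ words $c_M$ independently from $P^{\otimes\bar\theta}$. By (10) and (F3), for each $z$ the inequality
$$\Big|2^{-\nu}\sum_MF(c_M,z)-\bar F(z)\Big|\le\frac1\nu\tag{11}$$
fails with probability at most $2\exp(-2^{\alpha\nu}/(3\nu^2))$. By the union bound, for large $\nu$ some codebook satisfies (11) for all $z\in\mathcal Z$. Fix such a codebook. The punisher privately draws $M$ uniformly and plays $c_M$ until stage $\theta$. By Kuhn's theorem, this is equivalent to a behavior strategy.

**The codeword cannot be exploited.** It suffices to consider a pure strategy of player $i$, which may depend on the codebook. The control symbols are functions of his own actions and tell him nothing new. Let $\mathcal Z'\subset\mathcal Z$ be the set of sequences consistent with his strategy, and put $q(z)=\prod_tq(z^t)$. This is the law of his observations against i.i.d. play, so $\sum_{z\in\mathcal Z'}q(z)=1$.

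Against a word $c$, a sequence $z\in\mathcal Z'$ has probability $q(z)\rho(c,z)$. The probability that the realized pair is typical is therefore
$$\sum_{z\in\mathcal Z'}q(z)\bar F(z)\ \text{ under i.i.d. play},\qquad\sum_{z\in\mathcal Z'}q(z)\,2^{-\nu}\sum_MF(c_M,z)\ \text{ under the codebook}.$$
By (11), these two numbers differ by at most $1/\nu$.

Under i.i.d. play, $\log\rho-J$ and the sums in (9) are stopped martingales with bounded increments and $O(\nu)$ steps. By (F2) and Chebyshev's inequality, the first number is $1-O(\nu^{-1/3})$. The same then holds for the second.

**Utility and load of the punisher.** Under the codebook, each sum
$$\sum_{t\le\theta}\mathbf 1\{a^t=a\}\big(\mathbf 1\{s^t=s\}-\daleth(s|a)\big)$$
is a stopped martingale with increments bounded by 1. Combine this with (9). With probability $1-O(\nu^{-1/3})$, the empirical law of $(a,s)$ is within $O(\nu^{-1/3})$ of $Q\otimes P\otimes\daleth$.

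Define $\ell_j$ by (7). The variables $\xi_0$, $\xi_j$ and $\theta$ are always $O(\nu)$. By uniform continuity, $\mathbb E[\xi_k-\theta L_k(Q,P)]=o(\nu)$ for $k\in\{0,j\}$. Since $\theta\ge\nu/\kappa$, (6) holds for these two indices when $\nu$ is large.

**Load of the deviator.** By (11), $\sum_MF(c_M,z)\le2^{\nu+1}$. By the lower bound in (10), at most $2^{\eta\theta+\nu^{2/3}+1}$ codewords are typical with a given $z\in\mathcal Z$.

Put $\ell_i(a|z)=\eta\theta+\nu^{2/3}+2$ if $a$ consists of the actions recorded in $z$ together with the first $\theta$ letters of one of these codewords. In every other case put $\ell_i(a|z)=\theta\log|\mathcal A|+1$. Each of the two cases contributes at most $1/2$ to $\sum_a2^{-\ell_i(a|z)}$. The first case occurs with probability $1-O(\nu^{-1/3})$. Hence
$$\mathbb E\,\xi_i\le\eta\,\mathbb E\,\theta+o(\nu)\le\varepsilon\,\mathbb E\,\theta$$
for large $\nu$, which is (6) for $k=i$. ∎

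### A.3 Blocks

For given loads, define
$$V(L)=\sup_{\lambda\in\mathbb R_+^K}\min_P\max_Q\Big[u_i(Q,P)+\sum_{k\in\mathcal K}\lambda_k(L_k(Q,P)-C)\Big].$$

**Lemma 3 (Blocks).** *Suppose that the loads are attainable and that $x\ge V(L)$. For every $\delta>0$ and all large $n$, there is an $n$-stage procedure with the following properties against every strategy of player $i$:*

*(i) his expected total utility is at most $n(x+\delta)$;*

*(ii) at most $\delta n$ control symbols are used;*

*(iii) after stage $n$, the encoder can compute from the actions a message of $\lfloor(1+\delta)n\rfloor$ symbols of $\mathcal S_0$. With probability at least $1-n^{-2}$, every player recovers all $n$ profiles from this message and his observations in the block.*

*Proof.* Fix a small $\varepsilon>0$. Constants in $O(\varepsilon)$ depend only on the game and on $x$. Other implicit constants may depend on $\varepsilon$, but not on $n$ or on the strategy of player $i$.

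**A finite set of mixed actions.** Put $\beta_0=x$ and $\beta_k=C$ for $k\ge1$. Let $f=(L_k-\beta_k)_{k=0}^K$. For every $\mu\in\mathbb R_+^{K+1}$,
$$\min_P\max_Q\ \langle\mu,f(Q,P)\rangle\le0 .$$
For $\mu_0>0$ this follows from $x\ge V(L)$, and for $\mu_0=0$ it follows by continuity in $\mu$.

Since $f$ is uniformly continuous, there are a finite set $\mathcal P\subset\Pi_i$ and a map $\mu\mapsto P(\mu)\in\mathcal P$ such that
$$\langle\mu,\ f(Q,P(\mu))-\varepsilon\mathbf 1\rangle\le0\qquad\text{for all }\mu\ge0\text{ and all }Q.\tag{12}$$
Let $m=\lceil\log|\mathcal P|\rceil+1$. For each $P\in\mathcal P$, fix an $\varepsilon$-round of duration at least $m/\varepsilon$. Let $\bar\theta$ bound all these durations.

**Play.** Start with $D_0=0\in\mathbb R^{K+1}$, and write $D^+$ for the coordinatewise positive part of $D$. Before round $r$, the encoder uses $m$ stages to announce $P_r=P(D_{r-1}^+)$. The round for $P_r$ is then played, with duration $\theta_r$ and empirical distribution $Q_r$. The encoder sets
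$$D_r=D_{r-1}+\theta_r\big(f(Q_r,P_r)-\varepsilon\mathbf 1\big).$$
This is repeated as long as at least $m+\bar\theta+\lceil\sqrt n\rceil$ stages remain.

Outside the rounds, each punisher plays i.i.d. uniformly on two fixed actions. The last $\lceil\sqrt n\rceil$ actions of one designated punisher form a uniform binary *seed* $\omega$. It is independent of everything that happened up to the end of the last round.

For large $n$, at most $2\varepsilon n$ stages lie outside the rounds, and at most $2\varepsilon n$ control symbols are used.

**Blackwell's estimate.** For all vectors $D$ and $e$,
$$\|(D+e)^+\|^2\le\|D^+\|^2+2\langle D^+,e\rangle+\|e\|^2 .$$
By (12), the inner product is nonpositive at each update. There are at most $n$ updates, each of bounded size, so $\|D_r^+\|=O(\sqrt n)$. On every play and for every $k=0,\dots,K$, we thus have
$$\sum_r\theta_rL_k(Q_r,P_r)\le(\beta_k+\varepsilon)\sum_r\theta_r+O(\sqrt n).\tag{13}$$

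By (6), the variables $\xi_{k,r}-\theta_r(L_k(Q_r,P_r)+\varepsilon)$, set to zero after the last round, are bounded supermartingale differences. For $k=0$, take expectations and use (13). The expected total utility in the block is at most $n(x+O(\varepsilon))$. For $k\ge1$, (F2) and (13) give, with probability $1-2^{-\Omega(n)}$,
$$\sum_r\xi_{k,r}\le n(C+3\varepsilon).\tag{14}$$

**Lists.** From the control symbols, player $k$ knows the positions of the rounds and their length functions. He lists all the action sequences on the rounds whose total length, given his observations, is at most $n(C+3\varepsilon)$. Multiplying the summability conditions of Definition 5 shows that the list has at most $2^{n(C+3\varepsilon)}$ elements. It contains the true sequence when (14) holds. A list is determined by $k$ and a history of length at most $n$, so there are at most $2^{O(n)}$ possible lists.

**Hash functions.** For each value of $\omega$, draw independently a uniformly random map $\phi_\omega$ from action sequences of length at most $n$ to strings of $\lceil n(C+4\varepsilon)\rceil$ bits. Fix a list and one of its elements. Call $\omega$ *bad* if another element of the list has the same image under $\phi_\omega$.

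The seeds are bad independently, each with the same probability, which is at most $2^{-\varepsilon n}$. By (F3), for large $n$ the fraction of bad seeds exceeds $n^{-3}$ with probability at most $2\exp(-2^{\sqrt n}/(12n^6))$. There are at most $2^{O(n)}$ pairs of a list and an element. We can therefore fix maps $\phi_\omega$ for which this fraction is at most $n^{-3}$ for every pair.

**Message and decoding.** The message has two parts. The first gives the profiles played outside the rounds, and hence $\omega$. The second is the image under $\phi_\omega$ of the profiles played inside the rounds. Together they take $n(C+O(\varepsilon))$ bits, that is, $n(1+O(\varepsilon))$ symbols.

Each player selects the element of his list with the announced image. The seed is independent of the lists and of the true sequence. The probability that some player errs is thus at most $K(n^{-3}+2^{-\Omega(n)})\le n^{-2}$ for large $n$. Choosing $\varepsilon$ small enough and padding the message proves the lemma. ∎

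### A.4 Concatenation of the blocks

**Lemma 4.** *If the loads are attainable and $x\ge V(L)$, there is a monitored punishment at level $x$. It can also deliver to all players, without error and in bounded time, any initial word of a prescribed length.*

*Proof.* By Lemma 3, there are an integer $n_0$ and numbers $\delta_b\to0$, with $\delta_b\le1/2$, such that a block of length $n_b=n_0+b$ and accuracy $\delta_b$ exists for each $b\ge1$. Play these blocks in succession. Over $T$ stages, $B=\Theta(\sqrt T)$ blocks are completed. Whatever his strategy, the expected total utility of player $i$ is at most
$$\sum_{b\le B}n_b(x+\delta_b)+O(\sqrt T)=Tx+o(T).$$

The free symbols serve a first-in first-out queue, which starts with the initial word. A dummy symbol is sent when the queue is empty. After block $b$, the encoder appends a *packet*. It contains the message of block $b$ and the uncompressed profile of stage $b$. Its length $p_b$ is deterministic, with $n_b\le p_b=(1+o(1))n_b$. The players can therefore parse the stream.

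Block $b$ offers at least $F_b=(1-\delta_b)n_b$ free symbols. The length $G_b$ of the queue just after packet $b$ is appended satisfies
$$G_b\le(G_{b-1}-F_b)^++p_b .$$
By induction,
$$G_B\le G_0+\max_{b\le B}p_b+\sum_{b\le B}(p_b-F_b)=o(B^2)=o(T).$$
This bound is deterministic, and each packet is at least as long as its block. Hence there is a deterministic $B'=B'(T)\to\infty$ such that the first $B'$ packets have been delivered by stage $T$, and the first $B'$ blocks cover all but $d_T=o(T)$ of the $T$ stages.

These packets reveal the first $B'$ stages without error. The players use the block messages only for the blocks not contained in those stages. The smallest index $b_T$ of such a block tends to infinity. The error probability is therefore at most $\sum_{b\ge b_T}n_b^{-2}$, which tends to zero uniformly in $\tau_i$. ∎

### A.5 Conclusion

For part (b), apply Lemmas 1 and 4. Here $V(L)=w_i(C)$. The mixed actions of the punishers depend only on the control symbols, so their strategies are public.

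For part (a), apply Lemmas 2 and 4. Since $L_i=0$, it is optimal to take $\lambda_i=0$, and $V(L)$ is the right side of (4). The function $R_j$ is continuous, concave in $Q$ and linear in $P$. Applying (F4) twice gives
$$V(L)=\sup_Q\,\sup_{\lambda\ge0}\,\min_P\big[u_i+\lambda(R_j-C)\big]=\sup_Q\,\min_P\,\sup_{\lambda\ge0}\big[u_i+\lambda(R_j-C)\big]=v_i(C).$$
This proves (4) and Theorem 1. ∎

## Appendix B. Proof of Theorem 2

Let $(\sigma,\tau)$ be a uniform equilibrium with permanent VPM and utility $x$. Then $x\in\operatorname{conv}u(\mathcal A)$. By Definitions 3 and 4, $(\sigma,\tau_{-i})$ is a monitored punishment of each player $i$ at level $x_i$. Theorem 1 gives both inclusions from left to right.

Conversely, let $x$ belong to the set on the right side of (a) or (b).

### B.1 Construction of the strategies

**Main plan.** Choose a deterministic sequence of profiles $(\bar a^t)$ whose average utility converges to $x$. The players follow it, and the encoder repeats a fixed symbol as long as they do.

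**Alarm.** If the first departure occurs at stage $t_0$, the encoder sends a different symbol at stage $t_0+1$. It then uses $\lceil\log K\rceil$ stages to name the deviator $i$, taking the smallest index if there are several. Meanwhile, the players keep to the main plan.

**Punishment plan.** The punishment of Lemma 4 at level $x_i$ then starts and lasts forever. Its initial word lists the profiles played from stage $t_0$ up to its start. The punished player is prescribed a fixed action. In case (b), all these strategies are public.

### B.2 Equilibrium conditions

Without a deviation, the average utilities converge to $x$.

There is a nondecreasing function $\zeta(T)=o(T)$ with the following property. For every $i$ and every $t\le T$, player $i$ earns at most $tx_i+\zeta(T)$ in the first $t$ stages of the main plan. Whatever he does, he also earns at most $tx_i+\zeta(T)$ in expectation in the first $t$ stages of his punishment.

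Fix a deviation $\tau_i'$, and condition on the complete history up to the start of the punishment or up to stage $T$, whichever comes first. The departure and the alarm occupy a bounded number of stages. Hence
$$T\gamma_i^T(\sigma,\tau_i',\tau_{-i})\le Tx_i+2\zeta(T)+O(1),$$
uniformly in $\tau_i'$. The pair $(\sigma,\tau)$ is a uniform equilibrium.

### B.3 Permanent monitoring

Let $d'_t=o(t)$ and $\epsilon'_t\to0$ bound the delays and error probabilities of the $K$ punishments after $t$ stages. At stage $T$, the public symbols tell every player which of three cases holds.

- No alarm has been sent. Then $a^{1:T-1}=\bar a^{1:T-1}$.

- An alarm has been sent, and the punishment has lasted at most $\sqrt T$ stages. Then the main plan gives all but the last $\sqrt T+O(1)$ profiles without error.

- The punishment has lasted $t>\sqrt T$ stages. For large $T$, the initial word has been delivered. Together with the main plan and the decoders of the punishment, it gives all but the last $d'_t$ profiles. Conditionally on the history before the punishment, the error probability is at most $\epsilon'_t$.

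Thus (1) holds for every $i$, with delay $d_T=\lceil\sqrt T\rceil+\max_{t\le T}d'_t+O(1)=o(T)$ and error probability at most $\sup_{t>\sqrt T}\epsilon'_t\to0$. ∎

## Appendix C. Review of standard facts

**(F1) Types [19].** There are at most $(n+1)^{|\mathcal X||\mathcal Y|}$ joint empirical laws on $\mathcal X^n\times\mathcal Y^n$. Given $y$ and one such law, at most $2^{n\hat H(x|y)}$ sequences $x$ realize it with $y$.

**(F2) Martingales.** Let $S_n$ start at zero and have increments bounded in absolute value by $c$. If it is a martingale, then $\mathbb E S_n^2\le nc^2$. If it is a supermartingale, the Azuma–Hoeffding inequality gives $\mathbb P(S_n\ge z)\le\exp(-z^2/(2nc^2))$ for $z>0$. Both bounds apply to stopped processes.

**(F3) Bernstein's inequality [20].** Let $X_1,\dots,X_N$ be i.i.d. with values in $[0,\Gamma]$ and mean at most 1. For $0<z\le1$,
$$\mathbb P\Big(\Big|\frac1N\sum_{l\le N}X_l-\mathbb EX_1\Big|>z\Big)\le2\exp\Big(-\frac{Nz^2}{3\Gamma}\Big).$$

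**(F4) Minimax theorem [21].** Let $X$ and $Y$ be convex subsets of Euclidean spaces, with $X$ compact. If $f:X\times Y\to\mathbb R$ is continuous, convex in its first variable and concave in its second, then $\min_X\sup_Yf=\sup_Y\min_Xf$.
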